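# Approximation of radial Sobolev classes by ridge functions in high dimension: the sharp constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W^r(\mathbb B^d)$ consist of the functions on the unit ball of $\mathbb R^d$ whose directional derivatives of orders $0,\dots,r$ are bounded by one, and let $W^{\circ,r}(\mathbb B^d)$ consist of its radial members. We prove that the error of best uniform approximation of $W^{\circ,r}(\mathbb B^d)$ by sums of $n$ ridge functions is $(K_r+o(1))\,(\pi/(4\log n))^r$, where $K_r$ is the Favard constant, provided that $\log d=o(\log n)$ and $\log n=o(d)$. The lower bound puts no restriction on the size of the ridge functions, and ReLU networks attain it. We also find the orders of approximation with constants independent of $d$. They are $n^{-r/(d-1)}$ for $W^r(\mathbb B^d)$ and, when $n\ge d^2$, $(d(n^{1/(d-1)}-1))^{-r}$ for $W^{\circ,r}(\mathbb B^d)$. Hence the two errors, which Konovalov, Leviatan and Maiorov showed to be of the same order for fixed $d$, differ by a factor of order $\min\{d,\log n\}^r$ when $n\ge d^2$.

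*Keywords:* Radial functions; Ridge functions; Favard constants; High-dimensional approximation

## 1. Introduction and the main results

Let $d\ge2$. Write $\mathbb B^d$ and $\mathbb S^{d-1}$ for the Euclidean unit ball and sphere of $\mathbb R^d$, and $\|\cdot\|$ for the $L_\infty$ norm. Given $r\in\mathbb N$, let $W^r(\mathbb B^d)$ be the class of all $f:\mathbb B^d\to\mathbb R$ with

$$\|\partial_v^kf\|\le1,\qquad v\in\mathbb S^{d-1},\quad 0\le k\le r,$$

the derivatives being understood in the Sobolev sense. The functions of the form $f(x)=F(|x|)$ in this class make up $W^{\circ,r}(\mathbb B^d)$. Since $d$ will vary, the normalization matters. Ours is rotation invariant, and for $r=1$ it gives the 1-Lipschitz functions bounded by one.

Let $\mathcal R_n$ be the set of sums of $n$ ridge functions,

$$R(x)=\sum_{k=1}^ng_k(a_k\cdot x),\qquad a_k\in\mathbb S^{d-1},\quad g_k\in L_\infty(-1,1).$$

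For a function $f$ and a class $W$ on $\mathbb B^d$, put

$$E(f,\mathcal R_n):=\inf_{R\in\mathcal R_n}\|f-R\|,\qquad E(W,\mathcal R_n):=\sup_{f\in W}E(f,\mathcal R_n).$$

Every neural network with one hidden layer of width $n$ and a locally bounded measurable activation belongs to $\mathcal R_n$, whatever its weights. This applies in particular to the ReLU networks

$$c_0+\sum_{k=1}^nc_k(z_k\cdot x-u_k)_+,\qquad z_k\in\mathbb R^d,\quad c_k,u_k\in\mathbb R.$$

For fixed $d$, the order $n^{-r/(d-1)}$ of ridge approximation of Sobolev classes was found by Maiorov [14] in $L_2$, and by Gordon, Maiorov, Meyer and Reisner [8] in the uniform norm; see also [15,7]. Oskolkov [17] discovered that radial functions on the disc are approximated in $L_2$ essentially no better by ridge functions than by polynomials. Konovalov, Leviatan and Maiorov extended this to all dimensions [11] and deduced that the radial subclass is as hard to approximate as the whole Sobolev class [12]. In the uniform norm, [12, Corollary 3] gives

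$$c(r,d)\,n^{-r/(d-1)}\le E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)\le E\big(W^{r}(\mathbb B^d),\mathcal R_n\big)\le C(r,d)\,n^{-r/(d-1)}.\tag{1.1}$$

As long as $n\le 2^d$, the factor $n^{-r/(d-1)}$ is of order one, so everything depends on the unspecified constants.

Growing dimension has been studied mainly in connection with the depth of neural networks. Eldan and Shamir [6] and Daniely [5] proved lower bounds exponential in $d$. When rescaled to 1-Lipschitz radial functions, these require accuracy $\varepsilon=O(d^{-3})$, and either an unbounded domain or a bound on the weights; see the accounts in [19,20]. The lower bound of [20] holds at constant accuracy, for a nonradial function and exponentially bounded weights. In the other direction, Safran, Eldan and Shamir [19] showed that each of the widths $\exp(O(\varepsilon^{-9}\log(d/\varepsilon)))$ and $\exp(O(d\log(1/\varepsilon)))$ suffices for 1-Lipschitz radial functions on $\mathbb B^d$.

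In what follows $c$ and $C$ are positive constants that depend at most on $r$ and may change from place to place. They never depend on $d$, and neither do the constants implied by $\asymp$. Logarithms are natural, and

$$K_r:=\frac4\pi\sum_{k=0}^\infty\frac{(-1)^{k(r+1)}}{(2k+1)^{r+1}}$$

is the Favard constant, so that $K_1=\pi/2$.

**Theorem 1.** *For every $r\in\mathbb N$ and $\gamma>0$ there is $A=A(r,\gamma)$ such that*

$$E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)\le(1+\gamma)K_r\Big(\frac{\pi}{4\log(n/d)}\Big)^r\quad\text{if } n\ge Ad,\tag{1.2}$$

$$E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)\ge(1-\gamma)K_r\Big(\frac{\pi}{4\log n}\Big)^r\quad\text{if } n\ge A\text{ and } d\ge A\log n.\tag{1.3}$$

*The bound (1.2) is achieved by ReLU networks of width $n$. In particular, if $d,n\to\infty$ so that $\log d=o(\log n)$ and $\log n=o(d)$, then*

$$E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)=(K_r+o(1))\Big(\frac\pi{4\log n}\Big)^r.$$

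**Theorem 2.** *Let $r\in\mathbb N$. Uniformly in $d\ge2$,*

$$E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)\asymp\big(d\,(n^{1/(d-1)}-1)\big)^{-r},\qquad n\ge d^2,\tag{1.4}$$

$$E\big(W^{r}(\mathbb B^d),\mathcal R_n\big)\asymp n^{-r/(d-1)},\qquad n\ge1.\tag{1.5}$$

*The lower bound in (1.4) holds for all $n\ge2$.*

Dividing (1.5) by (1.4) shows how far the coincidence of orders in (1.1) is from being uniform in $d$.

**Corollary 3.** *For $d\ge2$ and $n\ge d^2$,*

$$E\big(W^{r}(\mathbb B^d),\mathcal R_n\big)\asymp\min\{d,\log n\}^r\,E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big).$$

A gap of order $d$ between general and radial Lipschitz functions also occurs in approximation by entire functions of exponential type [23]. Next, solving (1.2) and (1.3) for $n$ when $r=1$, we obtain the following answer to the problem studied in [19].

**Corollary 4.** *Let $n(\varepsilon,d)$ be the least $n$ such that $E(f,\mathcal R_n)\le\varepsilon$ for all 1-Lipschitz radial $f$ on $\mathbb B^d$. If $\varepsilon\to0$ and $\varepsilon d\to\infty$, then*

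$$\exp\frac{\pi^2-o(1)}{8\varepsilon}\le n(\varepsilon,d)\le d\,\exp\frac{\pi^2+o(1)}{8\varepsilon}.$$

*The same bounds hold with ReLU networks of width $n$ in place of $\mathcal R_n$.*

The upper bound in (1.1) comes from the inclusion (see [18, p. 164])

$$\mathcal P_m\subset\mathcal R_n\quad\text{if}\quad n\ge D_m:=\binom{m+d-1}{d-1},\tag{1.6}$$

where $\mathcal P_m$ is the space of polynomials of degree at most $m$. When $\log n=o(d)$, this allows only $m=o(\log n)$, which is too small to give even the order in Theorem 1.

The role of polynomials is taken over by analytic functions. We show that the spherical mean of a bounded element of $\mathcal R_n$, as a function of $s=|x|^2$, behaves like a function bounded by $\sqrt n$ in the disc $|s-1|<1$. The substitution $|x|=\operatorname{sech}v$ replaces the disc by the strip $|\operatorname{Im}v|<\pi/4$, where this bound corresponds to exponential type $\frac2\pi\log n$. The remaining factor in Theorem 1 is $\max|\operatorname{sech}'|=\frac12$.

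We do not know whether $\log n$ may be replaced by $\log(n/d)$ in (1.3) when $n/d$ is large. So we leave open the sharp constant for $n$ polynomial in $d$, and the order for $d\le n\le d^{1+o(1)}$. For $n$ at least exponential in $d$ we obtain only the order.

## 2. Auxiliary lemmas

We begin with two remarks. First, if $f$ is uniformly continuous, then $E(f,\mathcal R_n)$ does not change when the $g_k$ are required to be polynomials. Indeed, average $R((1-2\delta)x+\delta y)$ against a smooth probability density in $y\in\mathbb B^d$. This makes the $g_k$ continuous on $[-1,1]$ and increases the error by $o(1)$ as $\delta\to0$, after which Weierstrass' theorem applies. Thus in the lower bounds we consider only sums of $n$ *ridge polynomials*.

Second, if $F$ is constant on $[0,1/4]$ and $f(x)=F(|x|)$, then

$$\|\partial_v^kf\|\le\|F^{(k)}\|+C\sum_{1\le i<k}\|F^{(i)}\|,\qquad v\in\mathbb S^{d-1},\quad 0\le k\le r.\tag{2.1}$$

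This is the chain rule, since on a line $|x|$ has the form $\sqrt{t^2+b^2}$.

A *form* is a real homogeneous polynomial. We denote by $d\xi$ the uniform probability measure on $\mathbb S^{d-1}$, and by $\|\cdot\|_{\mathbb S}$ the norm of $L_2(d\xi)$.

The use of forms with prescribed values at the directions $a_k$ is classical in the theory of ridge functions; see [13]. Part (a) of the next lemma adapts the usual proof of the lower bound for the number of nodes of a cubature formula. Part (b) uses the tensor argument familiar from the Welch bound [22].

**Lemma 5.** *Let $a_1,\dots,a_n\in\mathbb S^{d-1}$ and $j\in\mathbb N$.*

*(a) There is a form $T$ of degree $2j$ such that $T(a_k)=1$ for all $k$, $0\le T\le1$ on $\mathbb S^{d-1}$, and $\int T\,d\xi\le n/D_j$.*

*(b) There are harmonic forms $Y_l$ of degree $2l$, $0\le l\le j$, such that $\sum_lY_l(a_k)=1$ for all $k$, and*

$$\sum_{l=0}^j2^{j-l}(j-l)!\,d^{\,j+l}\,\|Y_l\|_{\mathbb S}^2\le n\,(2j)!.\tag{2.2}$$

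**Proof.** (a) Choose an $L_2(d\xi)$-orthonormal basis $e_1,\dots,e_{D_j}$ of the forms of degree $j$ such that every $e_i$ with $i>n$ vanishes at all the $a_k$. By rotation invariance, $\sum_ie_i^2=D_j$ on the sphere. Take $T:=D_j^{-1}\sum_{i\le\min\{n,D_j\}}e_i^2$.

(b) Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{\otimes j}$ onto the span of the $a_k^{\otimes j}$, and put $S(x):=\langle\Pi x^{\otimes j},x^{\otimes j}\rangle$. Then $S(a_k)=1$. Define $Y_l$ by the harmonic decomposition $S=\sum_l|x|^{2j-2l}Y_l$.

On forms of degree $m$ consider the inner product $[P,Q]:=P(\partial)Q$. The number $[P,P]$ is $m!$ times the squared Euclidean norm of the symmetric tensor of $P$. The symmetric tensor of $S$ is the symmetrization of $\Pi$, and the squared Euclidean norm of $\Pi$ is its rank. Hence $[S,S]\le n(2j)!$.

Multiplication by $|x|^2$ is adjoint to $\Delta$ for this inner product, and

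$$\Delta(|x|^{2i}Y_l)=2i(2i+d-2+4l)|x|^{2i-2}Y_l.$$

Therefore the terms $|x|^{2j-2l}Y_l$ are mutually orthogonal. Since $[Y_l,Y_l]=\|Y_l\|^2_{\mathbb S}\prod_{i=0}^{2l-1}(d+2i)$ (see [2, Chapter 5]), their squared norms are

$$2^{j-l}(j-l)!\,\|Y_l\|^2_{\mathbb S}\prod_{i=0}^{j+l-1}(d+2i).$$

This gives (2.2). □

The next lemma is the main step toward (1.3). Its hypothesis concerns the sum $R$ only, and the individual terms may be arbitrarily large. Let $\theta:=x\cdot\nabla=\rho\,\partial/\partial\rho$, where $\rho=|x|$.

**Lemma 6.** *Let $R$ be a sum of $n$ ridge polynomials, and define the polynomial $\Phi$ by $\Phi(\rho^2)=\int R(\rho\xi)\,d\xi$. Let $b>0$, $J\in\mathbb N$ and $\tau\ge J$. If $|\theta^kR(x)|\le\tau^k$ for $|x|\le b$ and $0\le k\le J$, then*

$$s^j|\Phi^{(j)}(s)|\le\sqrt n\;j!\;e^{9\tau^2/d},\qquad 0\le s\le b^2,\quad 0\le j\le J.$$

**Proof.** The case $j=0$ is clear. Fix $1\le j\le J$, take $Y_l$ from Lemma 5(b), and set

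$$R_l(\rho):=\int R(\rho\xi)Y_l(\xi)\,d\xi,\qquad p_l(z):=\prod_{i=0}^{l-1}(z+d+2i)\prod_{i=l}^{j-1}(z-2i).$$

For $a\in\mathbb S^{d-1}$ and integers $m\ge0$ we have the Funk–Hecke formula

$$\int(a\cdot\xi)^mY_l(\xi)\,d\xi=Y_l(a)\prod_{i=0}^{l-1}\frac{m-2i}{m+d+2i}\int(a\cdot\xi)^m\,d\xi.\tag{2.3}$$

For odd $m$ both sides vanish. For even $m$, integrate $(a\cdot x)^m$ against $Y_l(x)e^{-|x|^2/2}=Y_l(\partial)e^{-|x|^2/2}$, once by parts and once in polar coordinates.

Since $\theta\rho^m=m\rho^m$, it follows from (2.3) that for every polynomial $g$,

$$p_l(\theta)\int g(\rho\,a\cdot\xi)Y_l(\xi)\,d\xi=Y_l(a)\,p_0(\theta)\int g(\rho\,a\cdot\xi)\,d\xi.$$

Apply this to each term of $R$, and sum over the terms and over $l$. As $\sum_lY_l(a_k)=1$, we obtain

$$\sum_{l=0}^jp_l(\theta)R_l(\rho)=p_0(\theta)\big[\Phi(\rho^2)\big]=2^js^j\Phi^{(j)}(s),\qquad s=\rho^2.\tag{2.4}$$

For $\rho\le b$ and $k\le J$ we have $|\theta^kR_l|\le\tau^k\|Y_l\|_{\mathbb S}$. Hence, with $t:=3\tau\ge\tau+2j$,

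$$|p_l(\theta)R_l|\le(d+t)^l\,t^{j-l}\,\|Y_l\|_{\mathbb S}.$$

By (2.4), (2.2) and the Cauchy–Schwarz inequality,

$$\big(2^js^j\Phi^{(j)}(s)\big)^2\le n(2j)!\sum_{l=0}^j\Big(1+\frac td\Big)^{2l}\frac{(t^2/2d)^{j-l}}{(j-l)!}\le n(2j)!\,e^{2t^2/d}.$$

It remains to use $(2j)!\le4^j(j!)^2$. □

To meet the hypothesis of Lemma 6 we shall smooth in the radial variable. We use a Jackson kernel multiplied by a cutoff of Ehrenpreis type (cf. [9, §1.4]).

**Lemma 7.** *Let $0<\eta<1$, let $J$ be a sufficiently large integer, and let $\tau:=8J/\eta$. There is a probability density $U$ supported in $[-\eta,\eta]$ such that*

$$\int|w|U(w)\,dw\le C/\tau,\qquad \|U^{(k)}\|_{L_1}\le2\tau^k,\quad 0\le k\le J.$$

**Proof.** Convolve the indicator of $[-3\eta/4,3\eta/4]$ with $J$ copies of the uniform probability density on $[-\eta/(4J),\eta/(4J)]$. The resulting function $\chi$ equals one on $[-\eta/2,\eta/2]$, vanishes outside $[-\eta,\eta]$, and satisfies $\|\chi^{(k)}\|\le(\tau/2)^k$ for $k\le J$.

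Let $V$ be the probability density proportional to $(\sin(w/4)/w)^4$, and put $V_\tau(w):=\frac\tau2V(\frac\tau2w)$. Bernstein's inequality gives $\|V_\tau^{(k)}\|_{L_1}\le(\tau/2)^k$. For large $J$ we have $\int\chi V_\tau\ge\int_{-2J}^{2J}V\ge\frac12$. By Leibniz' rule, $U:=\chi V_\tau/\int\chi V_\tau$ has the required properties. □

The next lemma goes in the direction opposite to Lemma 6. Random sampling of an integral representation is the method of Maurey and Barron (see [3]), and it was applied to radial functions in [19]. The point here is that the width is essentially quadratic in $M$.

**Lemma 8.** *Let $q(z)=\sum_jb_jz^j$, $b_j\in\mathbb R$, be analytic and bounded by $M\ge2$ in the unit disc, and let $0<\delta\le\frac12$. If $n\ge C\,dM^2\delta^{-14}\log^2(M/\delta)$, then some ReLU network $R$ of width $n$ satisfies*

$$\big|q\big((1-\delta^2)(1-|x|^2)\big)-R(x)\big|\le8\delta,\qquad x\in\mathbb B^d.$$

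**Proof.** Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let $\mathrm{He}_m$ be the monic Hermite polynomials for the weight $e^{-t^2/2}$. Their generating function gives

$$\mathbb E\,\mathrm{He}_{2j}(Z\cdot x)=(2j-1)!!\,(|x|^2-1)^j.$$

We also use $\mathrm{He}_m'=m\,\mathrm{He}_{m-1}$ and the inequality $|\mathrm{He}_m(t)|\le\sqrt{m!}\,e^{t^2/4}$ from [10]. Put

$$g(t):=\sum_{j=0}^\infty(-1)^jb_j(1-\delta^2)^j\frac{\mathrm{He}_{2j}(t)}{(2j-1)!!}.$$

Since $|b_j|\le M$ and $\sqrt{(2j)!}\le\sqrt{2j+1}\,(2j-1)!!$, this series and its first two derivatives are dominated by $Be^{t^2/4}$, where $B:=CM\delta^{-6}$. The function $g$ is even, so Taylor's formula yields

$$q\big((1-\delta^2)(1-|x|^2)\big)=\mathbb E\,g(Z\cdot x)=g(0)+2\int_0^\infty g''(u)\,\mathbb E(Z\cdot x-u)_+\,du.\tag{2.5}$$

For $|x|\le1$, $u\ge0$ and $k\in\mathbb N$,

$$\mathbb E(Z\cdot x-u)_+^k\le\frac1{\sqrt{2\pi}}\int_0^\infty y^ke^{-(u+y)^2/2}\,dy\le\frac{k!}2\,e^{-u^2/2}.\tag{2.6}$$

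Define $u_0\ge1$ by $e^{u_0^2/4}=B/\delta$. By (2.6), the range $u>u_0$ contributes at most $2\delta$ to (2.5). The range $u\le u_0$ contributes $\mathbb EX(x)$, where

$$X(x):=2u_0\,g''(u)(Z\cdot x-u)_+$$

and $u$ is uniform on $[0,u_0]$ and independent of $Z$. With $L:=2u_0B^2/\delta$ we have $|2u_0g''(u)|\le L$ and, again by (2.6),

$$\mathbb E|X(x)|^k\le\frac{k!}2\,(2u_0B)^2L^{k-2},\qquad k\ge2.$$

Let $\bar X$ be the average of $n$ independent copies of $X$. Bernstein's inequality [4, §2.8] gives, for each $x$,

$$\mathbb P\big(|\bar X(x)-\mathbb EX(x)|>\delta\big)\le2\exp\Big(-\frac{n\delta^2}{12u_0^2B^2}\Big).$$

The ball has a $(\delta/L)$-net with at most $(3L/\delta)^d$ points. By the assumption on $n$, with probability greater than $\frac12$ we have $|\bar X-\mathbb EX|\le\delta$ on the whole net.

The expected operator norm of an $n\times d$ standard Gaussian matrix is at most $\sqrt n+\sqrt d\le2\sqrt n$ [21, §7.3]. So $\bar X$ is $4L$-Lipschitz with probability at least $\frac12$, while $\mathbb EX$ is $L$-Lipschitz. Consequently some realization satisfies $\|\bar X-\mathbb EX\|\le6\delta$, and we take $R:=g(0)+\bar X$. □

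Finally, we need Jackson's theorem with a constant independent of the dimension. For $r=1$ it goes back to Newman and Shapiro [16]. We include a short proof for all $r$.

**Lemma 9.** *For $f\in W^r(\mathbb B^d)$ and $m\in\mathbb N$ there is $P\in\mathcal P_{4(d-1)m}$ with $\|f-P\|\le Cm^{-r}$.*

**Proof.** Let $D$ be the even number in $\{d+1,d+2\}$, so that $D\le4(d-1)$. Regard $f$ as a function on the closed unit ball of $\mathbb R^D$ that does not depend on the last $D-d$ variables.

Let $\alpha\in[0,\pi]$ be random, with density proportional to

$$k(\cos\alpha)\sin^{D-2}\alpha,\qquad k(\cos\alpha):=\Big(\frac{\sin(m\alpha/2)}{\sin(\alpha/2)}\Big)^{2D}.$$

The integral of this function over $[0,1/m]$ is at least $c^Dm^{D+1}$. The integral of $\alpha$ times this function over $\alpha\ge A/m$ is at most $\pi^{2D}(m/A)^D$. Taking $A=\pi^2/c$, we get $\mathbb E\alpha\le C/m$.

Let $\Omega$ be a uniformly random orthogonal conjugate of a fixed skew-symmetric orthogonal matrix. Then $O:=I\cos\alpha+\Omega\sin\alpha$ is orthogonal and $\|O-I\|_{\rm op}\le\alpha$. Put $\mathcal K\phi:=\mathbb E(\phi\circ O)$. For $y\in\mathbb S^{D-1}$ the vector $\Omega y$ is uniform on the unit sphere of $y^\perp$. So on $\mathbb S^{D-1}$ the operator $\mathcal K$ has a kernel proportional to $k(y\cdot z)$, and its values are polynomials of degree at most $Dm$.

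Let $|\phi|_i$ be the essential supremum of the norms of the multilinear forms $\nabla^l\phi(y)$ over $|y|\le1$ and $0\le l\le i$. Polarization gives $|f|_r\le C$, and the chain rule gives $|\phi\circ O-\phi|_{i-1}\le i\alpha|\phi|_i$. Hence $\|(I-\mathcal K)^rf\|\le Cm^{-r}$.

On the sphere, $f-(I-\mathcal K)^rf$ agrees with a polynomial of degree at most $Dm$. Average this polynomial over the orthogonal transformations of the last $D-d$ variables, and replace the sum of their squares by $1-|x|^2$. This gives $P$. □

## 3. Proofs

Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$.

**Proof of Theorem 1.** *The upper bound.* We use Krein's theorem (see [1, Chapter V]): if $G$ and $G^{(r)}$ are bounded on $\mathbb R$, then some entire function $H$ of exponential type at most $\sigma$ satisfies $\|G-H\|\le K_r\sigma^{-r}\|G^{(r)}\|$ on $\mathbb R$.

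Let $f(x)=F(|x|)$ belong to $W^{\circ,r}(\mathbb B^d)$, so that $\|F^{(k)}\|\le1$ for $k\le r$. Put $G(v):=F(\operatorname{sech}v)$. Then

$$G^{(r)}(v)=F^{(r)}(\operatorname{sech}v)(\operatorname{sech}'v)^r+L(v).$$

The first term is bounded by $2^{-r}$. The function $L$ is a combination of the $F^{(i)}(\operatorname{sech}v)$, $1\le i<r$, with fixed Schwartz functions as coefficients. Thus $\|L\|_{L_1}+\|L'\|\le C$.

Take a real even Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero, and write $\phi_\sigma(v):=\sigma\phi(\sigma v)$. For large $\sigma$, the function $L*(\phi_\sigma-\phi_{1/\sigma})$ is within $C/\sigma$ of $L$. Its spectrum avoids a neighborhood of zero, so it is the $r$th derivative of an entire function $H_0$ of type at most $\sigma$ that is bounded on $\mathbb R$. Krein's theorem, applied to $G-H_0$, provides $H$ of type at most $\sigma$ with

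$$\|G-H\|\le K_r(2\sigma)^{-r}+C\sigma^{-r-1}.$$

We may take $H$ even and real on $\mathbb R$. For large $\sigma$ we have $|H|\le2$ on $\mathbb R$, and hence $|H(v)|\le2e^{\sigma|\operatorname{Im}v|}$.

The function $\operatorname{artanh}$ is odd and maps the unit disc onto the strip $|\operatorname{Im}v|<\pi/4$. Therefore $q(z):=H(\operatorname{artanh}\sqrt z)$ is analytic in the unit disc and bounded there by $M:=2e^{\pi\sigma/4}$. Moreover,

$$|F(\rho)-q(1-\rho^2)|\le\|G-H\|,\qquad0<\rho\le1.$$

Let $\delta:=\sigma^{-r-1}$. If $\rho\in[0,1]$ and $\tilde\rho>0$ is defined by $1-\tilde\rho^2=(1-\delta^2)(1-\rho^2)$, then $|\tilde\rho-\rho|\le\delta$. So Lemma 8 gives a ReLU network $R$ of width $n$ with

$$\|f-R\|\le K_r(2\sigma)^{-r}+C\sigma^{-r-1},$$

provided that $n\ge d\,\sigma^Ce^{\pi\sigma/2}$. As $n/d\to\infty$ we may take $\sigma=(\frac2\pi-o(1))\log(n/d)$, and (1.2) follows.

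*The lower bound.* It suffices to consider a sequence of pairs $(d,n)$ along which $\ell:=\log n\to\infty$ and $d/\ell\to\infty$. All limits are taken along this sequence. Fix $0<\eta<1/10$ and put

$$b:=e^{-\eta},\qquad s(v):=b^2\big(1-(1-\eta)\tanh^2v\big),\qquad\rho(v):=\sqrt{s(v)}.$$

Let $v_0>0$ satisfy $\tanh^2v_0=\frac12$. Then $\rho_0:=\rho(v_0)\in(\frac12,b)$. Set

$$\kappa:=-\rho'(v_0)=\frac{b(1-\eta)}{2\sqrt{1+\eta}},\qquad\lambda:=(1+\eta)\frac{2\ell}{\pi\kappa}.$$

Let $\varphi$ be the even $2\pi$-periodic Euler spline of degree $r$, normalized so that

$$\|\varphi\|=1,\qquad\varphi(k\pi)=(-1)^k,\qquad\|\varphi^{(r)}\|=1/K_r.$$

Our test function is

$$f(x):=F(|x|),\qquad F(\rho):=\chi_0(\rho)\,\varphi\big(\lambda(\rho-\rho_0)\big).$$

By (2.1), $(K_r-o(1))\lambda^{-r}f\in W^{\circ,r}(\mathbb B^d)$. Also $\lambda/\ell\to4/\pi$ as $\eta\to0$. Hence (1.3) will follow once we prove that

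$$\liminf E(f,\mathcal R_n)\ge1.\tag{3.1}$$

Suppose that (3.1) fails. Then, along a subsequence, there are sums $R$ of $n$ ridge polynomials with $\|f-R\|\le1-\delta$ for a fixed $\delta>0$. In particular $\|R\|\le2$. Put

$$J:=\big\lceil\ell\,\min\{\ell,d/\ell\}^{1/4}\big\rceil,\qquad\tau:=8J/\eta,$$

so that

$$\ell=o(J),\qquad\log J=o(\ell),\qquad\tau^2/d=o(\ell).\tag{3.2}$$

With $U$ from Lemma 7, the function

$$\tilde R(x):=\int R(e^wx)U(w)\,dw$$

is again a sum of $n$ ridge polynomials. Integration by parts gives $|\theta^k\tilde R(x)|\le4\tau^k$ for $|x|\le b$ and $k\le J$.

Let $\Phi(\rho^2)$ be the spherical mean of $\tilde R$. Since $F$ is $C\lambda$-Lipschitz and $\lambda/\tau\to0$,

$$|\Phi(\rho^2)-F(\rho)|\le1-\delta+o(1),\qquad0\le\rho\le b.\tag{3.3}$$

By Lemma 6 and (3.2),

$$s^j|\Phi^{(j)}(s)|\le M\,j!,\qquad0\le s\le b^2,\quad j\le J,\qquad\text{where }M=n^{1/2+o(1)}.$$

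Let $Q$ be the Taylor polynomial of $\Phi$ of degree $J-1$ at the point $b^2$. Then $|Q|\le JM$ in the complex disc $|s-b^2|\le b^2$. For real $s\in[\eta b^2,b^2]$, the integral form of the remainder and (3.2) give

$$|\Phi(s)-Q(s)|\le JM\int_s^{b^2}\Big(1-\frac su\Big)^{J-1}\frac{du}u\le JM(1-\eta)^{J-1}\log\frac1\eta=o(1).\tag{3.4}$$

Consider $H(v):=Q(s(v))$. In the strip $|\operatorname{Im}v|\le\pi/4$ we have $|\tanh v|\le1$, so $H$ is analytic and bounded by $JM=n^{1/2+o(1)}$ there. On the real line $|H|\le3$, by (3.3) and (3.4). The three lines theorem yields

$$|H(v)|\le3\exp\Big(\big(\tfrac2\pi+o(1)\big)\,\ell\,|\operatorname{Im}v|\Big),\qquad|\operatorname{Im}v|\le\pi/4.$$

By Montel's theorem, a subsequence of the functions $z\mapsto H(v_0+z/(\kappa\lambda))$ converges locally uniformly to an entire function $H_*$, real on $\mathbb R$, with

$$|H_*(z)|\le3e^{|\operatorname{Im}z|/(1+\eta)}.\tag{3.5}$$

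For real $t$ we have $\lambda\big(\rho(v_0+t/(\kappa\lambda))-\rho_0\big)\to-t$. Therefore (3.3) and (3.4) imply $|H_*(t)-\varphi(t)|\le1-\delta$.

It follows that $(-1)^kH_*(k\pi)\ge\delta$ for every integer $k$. So $H_*(0)\ne0$, and $H_*$ has at least $2t/\pi-2$ zeros in $|z|\le t$. Jensen's formula and (3.5) now give

$$\frac{2t}\pi-O(\log t)\le\frac{2t}{\pi(1+\eta)}+O(1),\qquad t\to\infty,$$

which is false. This proves (3.1), and with it Theorem 1. □

**Proof of Theorem 2.** Write $N:=n^{1/(d-1)}$. We shall use

$$\Big(\frac m{d-1}\Big)^{d-1}\le D_m\le\Big(e\Big(1+\frac m{d-1}\Big)\Big)^{d-1}.\tag{3.6}$$

*The upper bounds.* Suppose first that $N\ge5e$. Lemma 9 with $m=\lfloor N/(5e)\rfloor$, together with (1.6) and (3.6), gives the upper bound in (1.5).

If $f$ is radial, its restriction to a diameter is an even function with derivatives up to order $r$ bounded by one. By the univariate Jackson theorem it is within $Cm^{-r}$ of an even polynomial $p$ of degree at most $m$, and $p(|x|)\in\mathcal P_m$. The choice $m=\lfloor(d-1)(N/e-1)\rfloor\asymp dN$ gives the upper bound in (1.4).

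Now let $N<5e$. The upper bound in (1.5) is trivial, and $d(N-1)\asymp\log n$. If $n\ge d^2$, then $n/d\ge\sqrt n$. So the upper bound in (1.4) follows from (1.2) for large $n$, and it is trivial for bounded $n$.

*The lower bounds.* As in [6], the obstruction is that the spectrum of the test function is spread over all directions. Lemma 5(a) lets us exploit this within the ball.

Let $A$ be a large absolute constant and put $j:=\lceil AdN\rceil$. Given a sum $R$ of $n$ ridge polynomials, take $T$ from Lemma 5(a) for its directions. By (3.6),

$$\int T\,d\xi\le A^{1-d}\le A^{-d/2}.\tag{3.7}$$

Since $T(a_k)=1$, we have $T(\partial)R=\Delta^jR$. Hence every $u$ that is compactly supported in the open unit ball and has $2j$ derivatives in $L_2$ satisfies

$$\int R\,\big(\Delta^ju-T(\partial)u\big)\,dx=0.\tag{3.8}$$

The Fourier transform of $T(\partial)u$ is that of $\Delta^ju$ multiplied by $T(\omega/|\omega|)$. Below, $\|\cdot\|_p$ is the norm of $L_p(\mathbb R^d)$ and $|\mathbb B^d|$ is the volume of the ball.

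*The radial class.* Let $\lambda:=32\pi j$ and $f(x):=\chi_0(|x|)\sin(\lambda|x|)$. We start with a count of sign changes, as in [12].

The interval $I:=[1/2,3/4]$ consists of $4j$ periods of $\sin\lambda\rho$. A polynomial of degree less than $2j$ does not change sign on at least $2j$ of them. On each of these its $L_1$ distance from $\sin\lambda\rho$ is at least $2/\lambda$. By duality, there is a function $\psi$ supported in $I$, with $|\psi|\le1$, that is orthogonal to all polynomials of degree less than $2j$ and satisfies

$$\int_I\psi(\rho)\sin\lambda\rho\,d\rho\ge\frac1{8\pi}.$$

Put $h(x):=\psi(|x|)|x|^{1-d}/(d\,|\mathbb B^d|)$. Then

$$\int fh\ge\frac1{8\pi},\qquad\|h\|_1\le\frac14,\qquad|\mathbb B^d|\,\|h\|_2^2\le2^d.$$

The function $h$ is radial and orthogonal to $|x|^{2i}$ for $0\le i<j$. Since $\int h=0$, the equation $\Delta u_1=h$ has a radial solution that vanishes for $|x|\ge3/4$. By Green's formula, $u_1$ is orthogonal to $|x|^{2i}$ for $i<j-1$. Repeating this, we get $h=\Delta^ju$ with $u$ supported in $|x|\le3/4$.

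As $\hat h$ is radial, Plancherel's theorem and (3.7) give

$$\|T(\partial)u\|_1^2\le|\mathbb B^d|\,\|h\|_2^2\int T^2\,d\xi\le2^dA^{-d/2}\le(16\pi)^{-2}$$

if $A$ is large enough. So $h-T(\partial)u$ has $L_1$ norm at most one, and by (3.8),

$$\|f-R\|\ge\int f\,\big(h-T(\partial)u\big)\ge\frac1{16\pi}.$$

By (2.1), $c\lambda^{-r}f\in W^{\circ,r}(\mathbb B^d)$, whence

$$E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)\ge c\,(dN)^{-r}.\tag{3.9}$$

If $\log n\ge d-1$, then $N-1\ge N/2$, and (3.9) is the required bound.

If $n\ge2$ and $\log n<d-1$, put $d':=1+\lceil\log n\rceil\le d$. The profile $c\lambda^{-r}\chi_0(\rho)\sin\lambda\rho$ constructed for $(d',n)$ defines a member of $W^{\circ,r}(\mathbb B^d)$ as well. A sum of $n$ ridge polynomials on $\mathbb R^d$ restricts to such a sum on $\mathbb R^{d'}$. Since $n^{1/(d'-1)}\le e$, we obtain

$$E\big(W^{\circ,r}(\mathbb B^d),\mathcal R_n\big)\ge c(\log n)^{-r}\ge c\,\big(d(N-1)\big)^{-r}.$$

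This completes the proof of (1.4).

*The full class.* Let $\delta:=d/(Aj)$, so that $\delta\asymp1/N$ and $\delta\le1/16$. Take a maximal $4\delta$-separated set $x_1,\dots,x_m$ in $\frac14\mathbb B^d$. Comparing volumes gives $m\delta^d\ge16^{-d}$.

Let $\beta$ be the indicator of $\delta\mathbb B^d$, and let $\nu$ be the rotation-invariant probability measure with density proportional to $|\hat\beta(\omega)|^2$. For signs $\epsilon_i=\pm1$ put $S(\omega):=\sum_i\epsilon_ie^{-\mathrm i\,x_i\cdot\omega}$. The average of $|S(\omega)|^4$ over all choices of signs is at most $3m^2$. So we may fix the signs, independently of $R$, such that

$$\int|S|^4\,d\nu\le3m^2.\tag{3.10}$$

Define

$$w(x):=\sum_i\epsilon_i\,\beta(x-x_i),\qquad f(x):=\sum_i\epsilon_i\Big(1-\chi_0\Big(\frac{|x-x_i|}{4\delta}\Big)\Big).$$

The terms of $f$ do not overlap. Hence $\|f\|=1$ and, by (2.1), $c\delta^rf\in W^r(\mathbb B^d)$. Moreover,

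$$\int fw=\|w\|_1=\|w\|_2^2=m\delta^d|\mathbb B^d|\ge16^{-d}|\mathbb B^d|.\tag{3.11}$$

To bring $w$ to the form required in (3.8), we remove its low frequencies. Let

$$y(t):=\Big(\frac{\sin(t/(16j))}{t/(16j)}\Big)^2,\qquad\Psi(t):=\sum_{i=0}^j\binom{2j}iy(t)^i\big(1-y(t)\big)^{2j-i}.$$

The function $\Psi$ is even and entire of exponential type at most $1/4$, and it vanishes to order at least $2j$ at zero. On the real line $0\le\Psi\le1$, and $1-\Psi\le(4y)^j\le4^{-j}$ for $t\ge64j$.

If $\zeta\in\mathbb C^d$ and $t^2=\zeta\cdot\zeta$, then $|\operatorname{Im}t|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem [9, §7.3], $\Psi(|\omega|)|\omega|^{-2j}$ is therefore the Fourier transform of a distribution supported in $|x|\le1/4$. Thus the function $u$ defined by

$$\hat u(\omega):=(-1)^j\,\hat w(\omega)\,\Psi(|\omega|)\,|\omega|^{-2j}$$

is supported in $|x|\le\frac12+\delta$, and (3.8) applies to it.

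Put $h:=\Delta^ju-T(\partial)u$. Then $\hat w-\hat h=\mu\hat w$, where

$$\mu(\omega):=1-\Psi(|\omega|)\big(1-T(\omega/|\omega|)\big).$$

We have $0\le\mu\le1$ and $\mu(\omega)\le1-\Psi(|\omega|)+T(\omega/|\omega|)$. Since $|\hat\beta|\le\delta^d|\mathbb B^d|$ and $|\mathbb B^d|^2\le(2\pi e/d)^d$,

$$\nu\{|\omega|\le64j\}\le(2\pi)^{-d}(64j\delta)^d|\mathbb B^d|^2\le(64e/A)^d.$$

Together with (3.7), this shows that for large $A$,

$$\int\mu\,d\nu\le(64e/A)^d+4^{-j}+A^{-d/2}\le3A^{-d/2}.$$

By Plancherel's theorem, the Cauchy–Schwarz inequality and (3.10),

$$\|w-h\|_2^2=\frac{\|w\|_2^2}m\int|S|^2\mu^2\,d\nu\le3A^{-d/4}\|w\|_2^2.$$

In view of (3.11), if $A$ is large enough, then

$$\|w-h\|_1\le|\mathbb B^d|^{1/2}\|w-h\|_2\le\sqrt3\,4^dA^{-d/8}\|w\|_1\le\tfrac12\|w\|_1.$$

Thus $\int fh\ge\frac12\|w\|_1$ and $\|h\|_1\le\frac32\|w\|_1$, while $\int Rh=0$ by (3.8). It follows that $\|f-R\|\ge\frac13$. Therefore

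$$E\big(W^r(\mathbb B^d),\mathcal R_n\big)\ge c\delta^r\ge cN^{-r},$$

and Theorem 2 is proved. □
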